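# RIPA: Optimal Black-Box Reward Certification for Offline Reinforcement Learning against Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Partition aggregation defends offline reinforcement learning (RL) against poisoning by training subpolicies on disjoint blocks of data and letting them vote. Its certificates are sound, but they can be vacuous even when every subpolicy is optimal. We determine how much reward this approach can certify.

We first exhibit tasks that are solvable from one trajectory, yet require exponentially many trajectories to withstand a single poisoned one. We then propose RIPA, which adds a shared random bonus to the logged rewards before calling an arbitrary learner. Suppose the learner is $\varepsilon$-optimal for the perturbed rewards, the horizon is $H$, there are $u$ partitions, and $K$ trajectories are poisoned. For stochastic environments with any number of states, we prove:

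1. Per-state voting with $u\ge 4K$ certifies a reward within $\tilde O((H^2\varepsilon)^{1/3})$ of optimal. No choice of bonuses improves this rate.
2. A new history-dependent vote improves the gap to $\tilde O(H\sqrt\varepsilon+K/u)$.
3. No choice of bonuses and no aggregation rule beats $H\sqrt\varepsilon$ by more than a factor $O(\log u)$, unless $u$ is exponential in $H$.

Both certificates are checked along the executed trajectory, without tree search.

## 1 Introduction

An offline RL agent learns from logs that it did not collect, so an attacker who can edit a few trajectories may be able to steer it. COPA (Wu et al., 2022) introduced certified defenses for this setting. It splits the data into partitions, trains one subpolicy on each, and aggregates their votes. Vote margins certify individual actions. In deterministic environments, a search over the trajectories an attacker could induce certifies the cumulative reward.

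This design accepts any learner. In realizable classification it also comes with a guarantee: if the base classifiers are accurate, their vote is accurate and has a large margin (Levine & Feizi, 2021; Gao et al., 2021). That argument breaks down in RL. Two optimal subpolicies may take different routes, and each may know nothing about the states on the other's route. After a few forks, almost no voter is informed. This leaves a basic question:

> *Can a good offline RL learner be turned, as a black box, into one with a good certified reward, and how much reward must be lost?*

**Certification Criteria.** We require an entire episode to be stable, and we measure the worst reward that an attacker can cause in that episode. The attacker knows all randomness of the defender and of the environment. These criteria extend those of COPA to stochastic environments.

**RIPA Framework.** **R**eward **I**solation and **P**artition **A**ggregation (RIPA) has two parts. In training, all partitions receive the same small random reward bonus. This forces near-optimal policies onto a few common trajectories, however they were computed. In testing, RIPA uses either COPA's per-state vote (PARL) or a new rule, Survivor Partition Aggregation (SPARL). In SPARL, a subpolicy votes only while it has agreed with every action taken so far.

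**Technical Contributions.**

- We show that learnability alone does not imply certifiability in offline RL. The separation is exponential in the horizon and holds against every defense.
- We prove two isolation theorems for stochastic MDPs, with no dependence on the number of states.
- We give black-box reductions whose certified reward approaches the optimum as the learner improves. To our knowledge, these are the first such reductions for general MDPs.
- We prove matching lower bounds: $(H^2\varepsilon)^{1/3}$ for per-state voting, and $H\sqrt\varepsilon$, up to a logarithm, for arbitrary aggregation. SPARL is therefore near-optimal, and PARL is not.

## 2 Related Work

**Certified poisoning defenses.** Partition aggregation is due to Levine & Feizi (2021). For classification, learning guarantees against an attacker who knows the test instance were proved by Gao et al. (2021), Hanneke et al. (2022) and Chornomaz et al. (2025). Wu et al. (2022) brought partition aggregation to RL. Liu et al. (2025) certify the expected reward of differentially private learners, including in stochastic environments. Ghitu & Wicker (2026) certify generated text and observe that votes can disperse over long sequences. These sequential certificates do not bound the distance to the optimal reward in terms of the accuracy of an arbitrary learner.

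Corruption-robust offline RL (Zhang et al., 2022; Ye et al., 2023) does bound suboptimality. It uses purpose-built algorithms for structured function classes and does not certify actions.

**Isolation and action gaps.** Random weights isolate the optimum of a combinatorial problem (Mulmuley et al., 1987; Beier & Vöcking, 2006). Li et al. (2020) perturb rewards to create an action gap at every state of an MDP, and Loff & Skomra (2024) study perturbed deterministic games. Zhang et al. (2025) give a black-box reduction to list-replicable tabular RL. The bounds in these last three works depend polynomially on the number of states. We need gaps only along one episode, which removes that dependence. Farahmand (2011) studied distributional action gaps as an assumption.

**Borrowed tools.** We use the density shift for exponential noise from Kalai & Vempala (2005), the practice of drawing a Gumbel maximum before the other values from Maddison et al. (2014), and exponential clocks as in Buchbinder et al. (2013). With $K=0$, SPARL is Kuhn's (1953) behavior strategy for the uniform mixture of the subpolicies.

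## 3 Certification Criteria of RIPA

**Offline RL.** The environment is an episodic MDP $(\mathcal S,\mathcal A,R,P,H,d_0)$. The state space is finite and split into layers $\mathcal S_1,\dots,\mathcal S_H$, one per step. Write $A=|\mathcal A|\ge2$ and $\ell=1+\ln A$. We normalize the cumulative reward $R(\tau)$ of every possible trajectory $\tau$ to lie in $[0,1]$. The value of a policy is $J(\pi)$, and the optimal value is $J^*$.

A *scenario* $\omega$ fixes the randomness of one test episode. It consists of an initial state drawn from $d_0$ and an independent successor drawn from $P(s,a)$ for every pair $(s,a)$. It is independent of training. Under $\omega$, each of the $A^H$ action sequences yields one trajectory, and a deterministic policy $\pi$ yields a trajectory $\tau(\pi,\omega)$.

For a bonus $b:\mathcal S\times\mathcal A\to\mathbb R$, let $J_b$ and $J_b^*$ denote values under the reward $R+b$. Let $V_b,Q_b$ be the optimal value functions, $\pi_b$ the greedy policy with ties broken in a fixed order, and $\Delta_b(s,a)=V_b(s)-Q_b(s,a)$. A trajectory is *$\gamma$-greedy* if $\Delta_b(s_h,a_h)\le\gamma$ at every step.

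**Poisoning Attacks.** The dataset is a list of trajectories. The attacker replaces up to $K\ge1$ of them, knowing the data, the defender's random seed, and $\omega$.

**Certification Goal.** We study the following class of defenses.

**Definition 1 (Black-Box Protocol).** A protocol knows $\mathcal S,\mathcal A,H,K$ and an accuracy level $\varepsilon\in(0,1]$, but not $R,P,d_0$. It has three stages.

1. A public random seed determines bonuses $b^1,\dots,b^u$. We require only that $\mathbb E\,b^i(s,a)^2$ has a finite bound that does not depend on $\mathcal S$.
2. The data are split into $u$ consecutive blocks. The bonus $b^i$ is added to the rewards in block $i$, and a base learner returns a subpolicy $\pi_i:\mathcal S\to\mathcal A$.
3. An aggregation rule maps the seed and $\Pi=(\pi_1,\dots,\pi_u)$ to a deterministic, history-dependent policy $\mathrm{Agg}(\Pi)$.

The subpolicies are *$\varepsilon$-accurate* if, on clean data,
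$$\mathbb E\min\{1,\;J^*_{b^i}-J_{b^i}(\pi_i)\}\le\varepsilon\qquad\text{for every } i,$$
where the expectation is over the seed, the data and the training.

COPA's three aggregation rules fit this definition with zero bonuses. As in COPA, a poisoned block may produce any subpolicy. Let $\mathcal B_K(\Pi)$ be the set of tuples that differ from $\Pi$ in at most $K$ entries.

**Definition 2 (Episode Stability).** An episode is *$K$-stable* if $\tau(\mathrm{Agg}(\tilde\Pi),\omega)$ is the same for all $\tilde\Pi\in\mathcal B_K(\Pi)$.

This is COPA's per-state action stability, required at all $H$ steps.

**Definition 3 (Certified Reward and Gap).**
$$\underline J_K=\mathbb E\min_{\tilde\Pi\in\mathcal B_K(\Pi)}R\big(\tau(\mathrm{Agg}(\tilde\Pi),\omega)\big),\qquad G_K=J^*-\underline J_K .$$

Every attack leaves an expected reward of at least $\underline J_K$. Moreover,
$$G_K\le J^*-\mathbb E\,J(\mathrm{Agg}(\Pi))+\Pr[\text{the episode is not $K$-stable}].$$
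A lower bound on $G_K$ therefore rules out being both near-optimal and stable.

The minimum is inside the expectation because a certificate must hold for the policy and episode actually realized. If the defender's coins were secret, following a random subpolicy would lose only $K/u$ in expectation, but it would certify no action.

## 4 Certification Process of RIPA

**Overview of Theoretical Results.** Table 1 lists the bounds on $G_K$. All proofs are in Appendix A.

| Bonus | Aggregation | Certification: gap at most | Analysis: gap at least |
|---|---|---|---|
| None | Any | — | $1-(u+1)^2\,2^{-H/2}$, even with optimal subpolicies (Theorem 1) |
| Action | PARL | $13(H^2\ell\varepsilon)^{1/3}$ (Theorem 5) | $\Omega((H^2\varepsilon)^{1/3})$ for PARL with any bonuses (Theorem 6) |
| State-action | SPARL | $7H\ell\sqrt\varepsilon+6K/u$ (Theorem 7) | $\Omega(H\sqrt\varepsilon/\log u)$ for any rule and any bonuses (Theorem 8) |

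*Table 1: Summary of results. The last two lower bounds are capped at a constant.*

### 4.1 Isolation-Based Training Protocol

We first show that accuracy for the original reward is not enough.

**Theorem 1.** For every even $H$, there is a family of deterministic two-action MDPs with $J^*=1$, each with a logging policy, such that:

1. Replaying any one logged trajectory is optimal.
2. For every defense that maps $N$ independently logged trajectories and a public seed to a deterministic policy, some member of the family has expected worst-case reward at most $(N+1)^2\,2^{-H/2}$ under one replaced trajectory.

The obstacle is that there are too many optimal routes. RIPA removes it by giving all partitions the same random bonus $b$.

**Definition 4 (Isolating Bonuses).** Let $\sigma>0$, and let all variables $\xi$ be independent $\mathrm{Exp}(1)$.

- The *action bonus* is $b(s,a)=\sigma\,\xi_{h,a}$ for $s\in\mathcal S_h$.
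- The *state-action bonus* is $b(s,a)=-\sigma\ln\xi_{s,a}$.

The action bonus consists of just $HA$ numbers. Let $Z_\gamma$ be the number of $\gamma$-greedy trajectories among the $A^H$ trajectories available under $\omega$. The trajectory of $\pi_b$ is always one of them.

**Theorem 2.** Under the action bonus, every MDP satisfies $\Pr_{b,\omega}[Z_\gamma>1]\le 8H\gamma/\sigma$.

**Theorem 3.** Under the state-action bonus with $\gamma\le\sigma/(4H\ell)$, every MDP and every scenario satisfy $\mathbb E_b Z_\gamma\le e$.

*Remark.* A near tie is unlikely at any fixed state. However, the visited states depend on the bonus, and a union bound over them would cost a factor $|\mathcal S|$. Theorem 2 avoids this by using the convexity of $J_b^*$ in $b$. Theorem 3 uses the conditional independence of the action gaps given the optimal values and policy.

### 4.2 Aggregation Protocols: PARL and SPARL

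**Per-State Partition Aggregation (PARL).** This rule, due to Wu et al. (2022), plays the action with the most votes at the current state. Ties go to the smaller action.

**Survivor Partition Aggregation (SPARL).** Accuracy says nothing about a subpolicy at states that it would never reach. SPARL therefore stops counting a subpolicy once the episode departs from its route.

**Definition 5 (SPARL).** The seed contains $\mathrm{Exp}(1)$ clocks $X_{h,a}$, independent of each other and of training. At step $h$, subpolicy $i$ is a *survivor* if $\pi_i(s_j)=a_j$ for all $j<h$. Let $n_h(a)$ count the survivors with $\pi_i(s_h)=a$. SPARL plays
$$a_h=\arg\max_a\frac{(n_h(a)-K)_+}{X_{h,a}},$$
where $x_+=\max\{x,0\}$ and ties go to the smaller action.

### 4.3 Certification of Episode Stability

Each rule has a check that is evaluated at every step of the executed trajectory.

**Certification for PARL.** The check passes if the chosen action leads every other action by more than $2K$ votes. Replacing $K$ subpolicies cannot erase this lead.

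**Certification for SPARL.** The check passes if
$$\frac{n_h(a_h)-2K}{X_{h,a_h}}>\frac{n_h(a)}{X_{h,a}}\qquad\text{for all }a\ne a_h. \tag{1}$$

We call an episode *certified* if all $H$ checks pass.

**Theorem 4.** Let $u>2K$. Every certified SPARL episode is $K$-stable. Moreover, fix $\Pi$ and $\omega$, and let $n_\tau=|\{i:\tau(\pi_i,\omega)=\tau\}|$. Then, over the clocks,
$$\Pr[\text{SPARL follows }\tau\text{ and the episode is certified}]=\frac{(n_\tau-2K)_+}{u-2K}.$$

*Remark.* The formula involves neither $H$ nor $A$. Certification costs $2K$ votes per distinct trajectory, although SPARL must decide online without knowing where the subpolicies would go.

### 4.4 Certification of Cumulative Reward Bound

For the executed trajectory $\tau$, define
$$\hat J_K=\mathbb E\big[R(\tau)\,\mathbf 1\{\text{the episode is certified}\}\big]\le\underline J_K .$$
For a trained ensemble, this quantity is the mean of a $[0,1]$-valued variable that each rollout reveals. It can therefore be estimated by ordinary sampling. The upper bounds below hold for this computable certificate.

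**Theorem 5.** Let $u\ge4K$ and $\delta=(H^2\ell\varepsilon)^{1/3}$. Use the action bonus with $\sigma=\delta/(H\ell)$, and aggregate with PARL. For every MDP and all $\varepsilon$-accurate subpolicies, the episode is certified with probability at least $1-12\delta$, and
$$G_K\le J^*-\hat J_K\le13\,(H^2\ell\varepsilon)^{1/3}.$$

The cube root cannot be improved for PARL, even with state-dependent bonuses that differ across partitions.

**Theorem 6.** Let $A=2$ and $H\ge2$. For every $u$ and every black-box protocol that aggregates with PARL, there are an MDP and $\varepsilon$-accurate subpolicies with
$$G_1\ge\tfrac1{200}\min\{1,(H^2\varepsilon)^{1/3}\}.$$

A single near tie can break PARL. SPARL only needs the number of near-optimal trajectories to be moderate, and this gives a better rate.

**Theorem 7.** Let $u>2K$. Use the state-action bonus with $\sigma=\sqrt\varepsilon$, and aggregate with SPARL. For every MDP and all $\varepsilon$-accurate subpolicies, the episode is certified with probability at least $1-4H\ell\sqrt\varepsilon-6K/u$, and
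$$G_K\le J^*-\hat J_K\le7H\ell\sqrt\varepsilon+6K/u .$$

**Theorem 8.** Let $A=2$, $m=\lceil\log_2(32u)\rceil$ and $H\ge19m$. For every black-box protocol, there are an MDP and $\varepsilon$-accurate subpolicies with
$$G_1\ge\tfrac1{324}\min\{1,\;H\sqrt\varepsilon/m\}.$$

*Proof sketch.* The MDP begins with a narrow track, and leaving it costs $\lambda\approx H\sqrt\varepsilon/m$. A subpolicy with a large bonus leaves, because it can collect its bonus more freely off the track. A subpolicy with a small bonus may stay, but then meets many near ties. In a $\lambda$ fraction of episodes it breaks these ties at random, at a cost of about $(\lambda m/H)^2\approx\varepsilon$. In those episodes, all subpolicies on the track end in different places. The episode closes with a password known to at most one subpolicy, which the attacker corrupts. The aggregate loses $\Omega(\lambda)$ whether it stays or leaves.

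*Remark.* Theorem 8 allows the rule to read every subpolicy at every state. Its subpolicies are independent given the seed, and identically distributed when the bonus is shared. In Theorem 6, the subpolicies may depend on their partition index.

Substituting into Theorems 5 and 7 gives the data requirement.

**Corollary 9.** Suppose a learner is $\varepsilon$-accurate from $n(\varepsilon)$ trajectories under the relevant bonus. For $\delta\in(0,1]$, RIPA achieves $G_K\le\delta$ from
$$4K\cdot n\!\Big(\frac{\delta^3}{13^3H^2\ell}\Big)\ \text{ trajectories with PARL,}\qquad \Big\lceil\frac{12K}{\delta}\Big\rceil\cdot n\!\Big(\frac{\delta^2}{(14H\ell)^2}\Big)\ \text{ with SPARL.}$$

## 5 Conclusions

A shared random bonus turns accuracy in offline RL into certified reward, with no dependence on the number of states. The best gap achievable by a black-box protocol is $H\sqrt\varepsilon$ up to logarithmic factors. Voting among survivors attains it, and per-state voting does not.

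The guarantees require the learner to be near-optimal for the perturbed reward. This typically needs more data coverage than learning one optimal policy for the original reward, and Theorem 1 shows that some additional assumption is unavoidable. Theorems 6 and 8 concern the protocols of Definition 1, so they do not limit defenses that exploit a particular learner or environment. We have not evaluated RIPA empirically. It remains open whether a state-independent bonus can attain the rate $H\sqrt\varepsilon$, and how few partitions suffice for that rate.

## A Proofs

### A.1 Impossibility without Isolation

**Lemma 10.** Let $\mathcal Z$ be a finite set and $I\subseteq\mathcal Z$. Let $y=(y_z)_{z\in\mathcal Z}$ consist of independent uniform words in $\{\pm1\}^m$. Let $g$ map $y_I=(y_z)_{z\in I}$ to a pair $(z,w)$ or to a failure symbol. Call $g$ *safe at $y$* if, for every $y'_I$ that differs from $y_I$ in at most one word, $g(y_I')=(z,y_z)$ for some $z$. Then
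$$\Pr[g\text{ is safe at }y]\le(|I|+1)\,2^{-m}.$$

*Proof.* The probability that $g(y_I)=(z,y_z)$ with $z\notin I$ is at most $2^{-m}$, because those words are independent of $y_I$.

Now fix $z\in I$ and all words except $y_z$. At most one value of $y_z$ makes $g$ safe with $g(y_I)=(z,y_z)$. Indeed, suppose two values $w\ne w'$ did. The input with $y_z=w$ is a neighbor of the input with $y_z=w'$, and it produces $(z,w)$. This contradicts safety at $w'$. Each $z\in I$ therefore contributes at most $2^{-m}$. ∎

*Proof of Theorem 1.* Let $H=2m$, let the actions be $\pm1$, and let the state be the action history. Given a table $y$, the last step pays $1$ if the last $m$ actions spell $y_z$, where $z$ denotes the first $m$ actions. All other rewards are zero. The logging policy draws $z$ uniformly and then plays $y_z$. This proves the first claim.

Draw $y$ uniformly. Condition on the seed and the logged prefixes $z_1,\dots,z_N$, which are independent of $y$. The prefixes are distinct except with probability $\binom N2 2^{-m}$. When they are distinct, put $I=\{z_1,\dots,z_N\}$. The dataset is then a function of $y_I$, and changing one word replaces one trajectory.

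The defense's action sequence is thus a map $g$ as in Lemma 10. Its worst-case reward is $1$ only if $g$ is safe at $y$, and is $0$ otherwise. The average over $y$ is at most $(\binom N2+N+1)2^{-m}\le(N+1)^2\,2^{-m}$, so some table satisfies the bound. ∎

### A.2 Isolation with Action Bonuses

*Proof of Theorem 2.* We may assume $\gamma\le\sigma/2$. Fix a step $h$ and an action $a$, and define
$$p(b)=\Pr_{\pi_b}[a_h=a],\qquad \nu(b)=\Pr_{\pi_b}[a_h\neq a,\ \Delta_b(s_h,a)\le\gamma].$$
Let $b'$ be $b$ with its $(h,a)$ entry increased by $2\gamma$. Let $\pi'$ follow $\pi_b$, except that at step $h$ it plays $a$ whenever $\Delta_b(s_h,a)\le\gamma$.

We have $J_b(\pi')\ge J_b^*-\gamma\nu(b)$, and $\pi'$ plays $a$ at step $h$ with probability $p(b)+\nu(b)$. Hence
$$J^*_{b'}\ge J_{b'}(\pi')\ge J_b^*+2\gamma p(b)+\gamma\nu(b).$$
On the other hand,
$$J^*_{b'}=J_b(\pi_{b'})+2\gamma p(b')\le J_b^*+2\gamma p(b').$$
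Together these give $\nu(b)\le2(p(b')-p(b))$.

The density of $b'$ is at most $e^{2\gamma/\sigma}$ times that of $b$. Therefore
$$\mathbb E\,\nu(b)\le2(e^{2\gamma/\sigma}-1)\,\mathbb E\,p(b)\le\frac{8\gamma}{\sigma}\,\mathbb E\,p(b).$$
Summed over all $(h,a)$, the quantities $p(b)$ total $H$. Any second $\gamma$-greedy trajectory first departs from $\tau(\pi_b,\omega)$ through an action of gap at most $\gamma$. A union bound over $(h,a)$ finishes the proof. ∎

### A.3 Isolation with State-Action Bonuses

*Proof of Theorem 3.* For a state $s$, put
$$w_a=\exp\big((Q_b(s,a)-b(s,a))/\sigma\big),\qquad w=\sum_aw_a,\qquad p(a|s)=w_a/w .$$
These depend on the bonus only through $V_b$ on the next layer. Given the bonuses in later layers, the variables $t_a=e^{-Q_b(s,a)/\sigma}=\xi_{s,a}/w_a$ are independent exponentials with rates $w_a$.

By memorylessness, we may generate them as follows, from the last layer to the first. At each state, independently draw $Y(s)\sim\mathrm{Exp}(1)$, a winner $\pi_b(s)\sim p(\cdot|s)$, and variables $U_{s,a}\sim\mathrm{Exp}(1)$. Then set
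$$t_a=\frac{Y(s)}{w}+\mathbf 1\{a\neq\pi_b(s)\}\frac{U_{s,a}}{w_a}.$$
The value $V_b(s)=-\sigma\ln(Y(s)/w)$ does not involve $U$. By backward induction, the whole array $U$ is independent of the $\sigma$-field $\mathcal F$ generated by $Y$ and $\pi_b$. This $\sigma$-field determines $V_b$ and $p$.

Let $\kappa=e^{\gamma/\sigma}-1$, so that $\kappa\le1/(2H\ell)\le1/2$. For $a\ne\pi_b(s)$,
$$e^{\Delta_b(s,a)/\sigma}=1+\frac{U_{s,a}}{p(a|s)Y(s)},\qquad\text{so}\qquad\Pr[\Delta_b(s,a)\le\gamma\mid\mathcal F]\le\kappa\,p(a|s)Y(s).$$
Let $g(s,a)$ denote this upper bound, and set $g(s,\pi_b(s))=1$. A trajectory visits $H$ distinct states, so
$$\mathbb E[Z_\gamma\mid\mathcal F]\le\sum_\tau\prod_hg(s_h,a_h),$$
where the sum is over the $A^H$ trajectories under $\omega$.

We have $\sum_ag(s,a)\le1+\kappa Y(s)\le e^{\kappa Y(s)}$. Summing over $a_H$, then $a_{H-1}$, and so on, gives $\sum_\tau\prod_hg(s_h,a_h)e^{-\kappa Y(s_h)}\le1$. It follows that
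$$\mathbb E[Z_\gamma\mid\mathcal F]\le e^{\kappa L},\qquad L=\max_\tau\sum_hY(s_h).$$
Since $\mathbb E e^{Y(s)/2}=2$, we have $\mathbb Ee^{L/2}\le(2A)^H\le e^{H\ell}$. Jensen's inequality gives $\mathbb Ee^{\kappa L}\le e^{2\kappa H\ell}\le e$. ∎

### A.4 Episode Certification in SPARL

*Proof of Theorem 4.* Along a fixed history, replacing $K$ subpolicies changes each count by at most $K$. The poisoned counts therefore satisfy
$$(\tilde n_h(a_h)-K)_+\ge n_h(a_h)-2K,\qquad(\tilde n_h(a)-K)_+\le n_h(a).$$
So if an action satisfies (1), every tuple in $\mathcal B_K(\Pi)$ selects it, including $\Pi$ itself. Induction on $h$ proves stability.

Now fix a trajectory $\tau$ under $\omega$. SPARL follows $\tau$ with a certificate exactly when (1) holds at all its steps. If $n_\tau\le2K$, the check at step $H$ fails.

Otherwise, let $u_h$ be the number of survivors before step $h$. Then $u_1=u$, $u_{h+1}=n_h(a_h)$ and $u_{H+1}=n_\tau$. Condition (1) says that an exponential variable of rate $u_{h+1}-2K$ is smaller than independent ones of total rate $u_h-u_{h+1}$. This has probability $(u_{h+1}-2K)/(u_h-2K)$. The clocks are independent across steps, and the product telescopes. ∎

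### A.5 Cumulative Reward Certification

Call subpolicy $i$ *faulty* if $\tau(\pi_i,\omega)$ is not $\gamma$-greedy, and let $F$ count the faulty subpolicies. Telescoping the Bellman equation gives
$$J_b^*-J_b(\pi_i)=\mathbb E_{\pi_i}\sum_h\Delta_b(s_h,a_h).$$
For $\gamma\le1$, Markov's inequality bounds the probability over $\omega$ that $i$ is faulty by $\min\{1,J_b^*-J_b(\pi_i)\}/\gamma$. Hence
$$\mathbb EF\le u\varepsilon/\gamma. \tag{2}$$

*Proof of Theorem 5.* We may assume $\delta\le1$. Set $\gamma=\delta^2/(H^2\ell)$, so that $H\gamma/\sigma=\varepsilon/\gamma=\delta$.

Suppose $Z_\gamma=1$ and $F<u/4$. Then every non-faulty subpolicy follows $\tau(\pi_b,\omega)$. At each state of this trajectory, the vote margin is at least $u-2F>2K$, so PARL follows it with a certificate. By Theorem 2 and (2), this event fails with probability at most $8\delta+4\delta$.

The bonus is nonnegative and $\mathbb E\max_a\xi_{h,a}\le\ell$. Therefore
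$$\mathbb EJ(\pi_b)\ge\mathbb EJ_b^*-\sigma H\ell\ge J^*-\delta .$$
Since cumulative rewards lie in $[0,1]$, we get $\hat J_K\ge J^*-13\delta$. ∎

*Proof of Theorem 7.* Set $\gamma=\sigma/(4H\ell)$ and $D=\frac1u\sum_\tau\min\{n_\tau,2K\}$. Each $\gamma$-greedy trajectory contributes at most $2K$ to this sum, and the others contribute at most $F$ in total. By Theorem 3 and (2),
$$\mathbb ED\le2eK/u+\varepsilon/\gamma\le6K/u+4H\ell\sqrt\varepsilon .$$
The probability in Theorem 4 is at least $(n_\tau-\min\{n_\tau,2K\})/u$. So the episode is certified with probability at least $1-\mathbb ED$, and
$$\hat J_K\ge\frac1u\sum_i\mathbb EJ(\pi_i)-\mathbb ED.$$

It remains to bound the effect of the bonus on $J(\pi_i)$. Write $B(\pi)=J_b(\pi)-J(\pi)$. Fix an optimal policy $\pi^*$ for $R$, and put $\beta=\max_\pi B(\pi)-B(\pi^*)\ge0$. Then
$$J^*-J(\pi_i)\le\min\{1,J_b^*-J_b(\pi_i)\}+\beta .$$
We have $\mathbb EB(\pi^*)\ge0$ because $\mathbb E[-\ln\xi]\ge0$. Since $\mathbb E\,\xi^{-1/2}=\Gamma(1/2)<e$, Jensen's inequality gives
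$$\mathbb E\beta\le\mathbb E\max_\tau\sum_hb(s_h,a_h)\le2\sigma\ln\big(A^H\,\Gamma(1/2)^H\big)\le2\sigma H\ell .$$
Thus $J^*-\hat J_K\le\varepsilon+6H\ell\sqrt\varepsilon+6K/u$, and $\varepsilon\le H\ell\sqrt\varepsilon$ completes the proof. ∎

### A.6 Trees with Random State Names

Both remaining lower bounds use a construction that hides the dynamics from the bonuses.

**The tree.** The actions are $\pm1$. Each step $h$ has a distribution $\mu_h$ on a finite set of *signals*. An *edge* is either the start of the episode or a state-action pair. Every edge entering layer $h$ has its own children, $M$ for each signal. A transition draws a signal from $\mu_h$, and then one of its $M$ children uniformly. Each state therefore determines its entire history.

We assign the names in $\mathcal S_h$ to the nodes of layer $h$ by a uniformly random bijection, independently across layers and of the seed. Bonuses are functions of names. The construction has the following immediate property.

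> **(P)** Fix the seed. Suppose actions depend only on the history so far and on independent coins. Then, given the past, the signal and name at step $h$ have law $\mu_h\times\mathrm{Unif}(\mathcal S_h)$.

For a function $f$ of a signal and a name in layer $h$, let $\bar f$ be its mean under this law. For an edge $e$ entering that layer, let $\mathrm{err}_f(e)=|\mathbb E[f\mid e]-\bar f|$, where the conditional expectation is over one transition of the named tree.

**Lemma 11.** For each layer, take a collection of seed-dependent functions $f$. Suppose their number and their pointwise second moments are bounded independently of $M$. Let $e_h$ be the edge by which layer $h$ is entered, and set
$$\eta=\max_\pi\mathbb E_\pi\sum_h\sum_f\mathrm{err}_f(e_h).$$
Then $\mathbb E\eta\to0$ as $M\to\infty$, where the expectation is over the seed and the naming.

*Proof.* For a fixed edge of the unnamed tree and a fixed signal, the names of the $M$ children are a uniform sample without replacement. The variance bound for a sample mean gives $\mathbb E\,\mathrm{err}_f(e)=O(M^{-1/2})$, uniformly in $e$. Any policy reaches an edge with probability at most $2^H$ times the probability under uniformly random actions. The latter does not depend on the naming or the seed. Summing over edges gives $\mathbb E\eta=O(M^{-1/2})$ for fixed $H$. ∎

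**Idealized values.** In our MDPs, each edge has a *status* from a fixed finite set. The reward of a pair $(s,a)$ and its status $x'$ depend only on the step, the incoming status $x$, the signal, and $a$. Starting from $W_H^i=0$, define
$$q^i(s,a)=R(s,a)+b^i(s,a)+W^i_h(x'),\qquad v^i(s)=\max_aq^i(s,a),$$
and let $W^i_{h-1}(x)$ be the mean of $v^i$ under $\mu_h\times\mathrm{Unif}(\mathcal S_h)$ for incoming status $x$. The numbers $W$ depend on the seed but not on the naming.

Include the functions $v^i$, one for each $i$ and $x$, in Lemma 11. Their second moments are bounded by Definition 1. On every trajectory, with $x_h$ the status after step $h$,
$$\sum_h(R+b^i)(s_h,a_h)=W^i_0+\sum_h\big(v^i(s_h)-W^i_{h-1}(x_{h-1})\big)-\sum_h\big(v^i(s_h)-q^i(s_h,a_h)\big).$$
Under any policy, the middle sum has expectation at most $\eta$ in absolute value. Hence
$$J^*_{b^i}-J_{b^i}(\pi)\le\mathbb E_\pi\sum_h\big(v^i(s_h)-q^i(s_h,a_h)\big)+2\eta. \tag{3}$$

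**Reduction to an average.** It suffices to construct a random MDP and subpolicies such that, for a constant $g>0$ independent of $M$:

- **(i)** $J^*_{b^i}-J_{b^i}(\pi_i)\le\varepsilon/2+3\eta$ always holds;
- **(ii)** the average of $G_1$ over the MDP is at least $g$.

By (i), Lemma 11 and Markov's inequality, the subpolicies are $\varepsilon$-accurate for a $1-o(1)$ fraction of the MDPs. Since $G_1\le1$, one of these MDPs has $G_1\ge g-o(1)$.

**Preference steps.** Fix an integer $k\ge1$ and a width $\rho\le1$, and set $\gamma=\rho/(2k)$. In a *preference step*, the signal $d$ is uniform on $\{\pm\gamma,\pm3\gamma,\dots,\pm(2k-1)\gamma\}$. Action $a$ earns $ad-|d|\in[-2\rho,0]$ and does not change the status.

Write $b^i(s,a)=\bar b^i(s)+a\,\theta^i(s)$. In a preference step, the action $\mathrm{sign}(d+\theta^i)$ maximizes $q^i$, and the other action costs $2|d+\theta^i|$. We will use $\mathbb E|d|=\rho/2$ and, for every fixed real $\theta$,
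$$\frac{\mathbf 1\{|\theta|\le\rho\}}{2k}\le\Pr_d\big[|d+\theta|\le\gamma\big]\le\frac1k. \tag{4}$$

### A.7 Tightness of Certification in PARL

*Proof of Theorem 6.* Let $T=H-1$, $k=\lceil\max\{4T,(2T/\varepsilon)^{1/3}\}\rceil$ and $\rho=1/k$. The MDP has $T$ preference steps. Its last step has a uniform signal $c\in\{\pm1\}$, and pays $1$ for action $c$ and $1/2$ for action $-c$. Since $2\rho T\le1/2$, cumulative rewards lie in $[0,1]$, and $J^*=1$.

**Subpolicies.** At a preference state, sort the subpolicies by $\theta^i(s)$, breaking ties by index. Call the first $\lceil u/2\rceil$ the lower group, and let $\theta(s)$ be the largest value in that group. The state is *split* if $|d+\theta(s)|\le\gamma$.

- At a split state, the lower group plays $-1$ and the others play $+1$. This costs each subpolicy at most $2\gamma$.
- At any other preference state, subpolicy $i$ maximizes $q^i$.
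- At a final state, subpolicy $i$ maximizes $q^i$ if it agrees with all actions in that state's history. Otherwise it plays $-c$. The second case never arises in its own rollouts.

Add the indicator of being split to Lemma 11. By (3) and (4), each suboptimality is at most
$$2\gamma(T/k+\eta)+2\eta\le T/k^3+3\eta\le\varepsilon/2+3\eta .$$
This proves (i).

**The gap.** At a preference state, clean PARL plays $+1$ exactly when $d+\theta(s)>\gamma$. Fix the seed, and let $\Lambda$ be the sum over preference steps of the fraction of names with $|\theta(s)|>\rho$. We apply (P) to the clean PARL trajectory.

Suppose $\Lambda\ge T/2$. When $|\theta(s)|>\rho$, PARL plays $\mathrm{sign}\,\theta(s)$ regardless of $d$, and loses $\rho/2$ on average. Its expected total loss is at least $T\rho/4=T/(4k)$.

Suppose $\Lambda<T/2$. By (4), the trajectory meets a split state with probability at least $1-e^{-T/(4k)}\ge T/(8k)$. There PARL plays $-1$ and disagrees with $\lfloor u/2\rfloor$ subpolicies, all of which later vote for $-c$. The attacker changes one more subpolicy, at the final state only. This leaves the earlier actions unchanged and gives $-c$ a strict majority. The expected loss is at least $T/(16k)$.

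Thus (ii) holds with
$$g=\frac{T}{16k}\ge\min\Big\{\frac1{128},\ \frac{(H^2\varepsilon)^{1/3}}{64}\Big\},$$
where we used $T\ge H/2$. Taking $M$ large proves the theorem. ∎

### A.8 Optimality among All Black-Box Protocols

*Proof of Theorem 8.* Set
$$T=H-2m-1,\qquad k=\Big\lfloor\frac T{16m}\Big\rfloor,\qquad\lambda=\min\Big\{\frac1{16},\,k\sqrt{\varepsilon/8}\Big\},\qquad\rho=\frac{4\lambda}T .$$
Since $H\ge19m$, we have $T\ge16H/19\ge16m$. Hence $k\ge1$ and $k\ge H/(38m)$.

**The MDP.** An episode starts *on track* and has four stages.

1. *Fork, $m$ steps.* Each signal is a uniform sign. The agent stays on track only by playing the signal at every one of these steps.
2. *Coin, one step.* The signal declares a *trap* with probability $\lambda$. The action affects neither the reward nor the status.
3. *Preferences, $T$ steps.* On track, these are preference steps. Off track, the signals are the same but the rewards are zero.
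4. *Password, $m$ steps.* Call an on-track edge leaving stage 3 an *endpoint*. Each endpoint $z$ has an independent uniform password $y_z\in\{\pm1\}^m$. The signals $c_1,\dots,c_m$ are uniform signs, and actions $a_1,\dots,a_m$ enter the word $(a_jc_j)_j$.

The last step pays $1-\lambda$ off track, $1$ on track with the correct password, and $1/2$ on track with a wrong one. There are no other rewards. Since $2\rho T\le1/2$, cumulative rewards lie in $[0,1]$, and $J^*=1$.

The status records whether the agent is on track, whether there is a trap, and whether it has made a password error. For fixed passwords, the correct action $c_jy_{z,j}$ is a uniform sign and can serve as the signal in Appendix A.6. In particular, the numbers $W$ do not depend on the passwords.

**Subpolicies.** Subpolicy $i$ maximizes $q^i$, breaking ties in the fork toward leaving the track. There are two exceptions.

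- In a trap, at an on-track preference state with $|d+\theta^i(s)|\le\gamma$, its action is a fair coin, drawn in advance and independently for each state and each $i$.
- Below an endpoint whose history disagrees with its own actions, it always plays $+1$.

The second exception never arises in its own rollouts. The first costs at most $2\gamma$ each time. Add the indicators of $|d+\theta^i(s)|\le\gamma$ to Lemma 11. By (3) and (4), each suboptimality is at most
$$2\gamma(\lambda T/k+\eta)+2\eta\le4\lambda^2/k^2+3\eta\le\varepsilon/2+3\eta .$$
This proves (i). We prove (ii) for each fixed seed, in four steps.

**Step 1: large bonuses drive a subpolicy off the track.** Let $\Lambda_i$ be the sum over stage 3 of the fraction of names with $|\theta^i(s)|>\rho$. Call $i$ *large* if $\Lambda_i\ge T/2$, and *small* otherwise.

A step of stage 3 contributes $\mathbb E[\bar b^i+|\theta^i|]$ to $W^i$ off track, and $\mathbb E[\bar b^i+|d+\theta^i|-|d|]$ on track. By the symmetry of $d$, the difference is
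$$\mathbb E\min\{|\theta^i|,|d|\}\ge\frac\rho2\Pr[|\theta^i|>\rho].$$
For large $i$, these differences total at least $T\rho/4=\lambda$, which offsets the cost of leaving. In stages 2 and 4, an off-track agent can take the larger bonus at every step at no cost. Hence $W^i_m(\text{on})\le W^i_m(\text{off})$.

This inequality propagates backward through the fork, because
$$W^i_{h-1}(\text{on})\le\mathbb E\max_ab^i(s,a)+W^i_h(\text{off})=W^i_{h-1}(\text{off}).$$
So a large subpolicy stays on track at a state with signal $c$ only if $b^i(s,c)>b^i(s,-c)$. By (P), this has conditional probability at most $1/2$ at each step. The probability that some large subpolicy completes the fork is at most $u2^{-m}\le1/32$.

**Step 2: in a trap, the small subpolicies separate.** Under $\omega$, exactly one action sequence completes the fork on track. Let $\mathsf{Trap}$ be the event that its next signal declares a trap. This event has probability $\lambda$ and is independent of the MDP, the subpolicies, and the fork.

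Condition on $\mathsf{Trap}$. Take a small $i$ that completes the fork, and any $j\ne i$. Consider a preference step on the trajectory of $\pi_i$. By (P) and (4), subpolicy $i$ uses its coin with conditional probability at least $\Pr[|\theta^i|\le\rho]/(2k)$. When it does, it disagrees with $\pi_j$ with probability $1/2$. The two therefore agree throughout stage 3 with probability at most
$$\exp\Big(-\frac{T-\Lambda_i}{4k}\Big)\le e^{-T/(8k)}\le e^{-2m}\le(32u)^{-2}.$$
Let $\mathsf{Sep}$ be the event that no two subpolicies reach the same endpoint under $\omega$. Combining this bound with Step 1 gives
$$\Pr[\neg\mathsf{Sep}\mid\mathsf{Trap}]\le\tfrac1{32}+\tfrac1{1024}.$$

**Step 3: separated subpolicies cannot protect a password.** Let $\mathsf{Safe}$ be the event that, for every $\tilde\Pi\in\mathcal B_1(\Pi)$, the aggregate stays on track and enters the correct password.

Let $\mathcal Z$ be the set of endpoints reachable under $\omega$, and let $I\subseteq\mathcal Z$ be those reached by some subpolicy. Condition on everything except the passwords of $\mathcal Z$. This determines $I$, $\mathsf{Trap}$ and $\mathsf{Sep}$.

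The table of $\pi_i$ depends on a password $y_z$ with $z\in\mathcal Z$ only if $z$ is the endpoint of $\pi_i$ under $\omega$. So $\Pi$ is a function of $y_I$. On $\mathsf{Sep}$, changing one word of $y_I$ changes at most one subpolicy.

The endpoint reached and the word entered by the aggregate thus define a map $g$ as in Lemma 10, with leaving the track counted as failure. On $\mathsf{Sep}$, the event $\mathsf{Safe}$ implies that $g$ is safe at $y$. Since $|I|\le u$,
$$\Pr[\mathsf{Safe}\mid\mathsf{Trap}]\le\tfrac1{32}+\tfrac1{1024}+(u+1)2^{-m}\le\tfrac18 .$$

**Step 4: the aggregate loses in either case.** Let $\mathsf{Stay}$ be the event that the aggregate completes the fork on track for every $\tilde\Pi\in\mathcal B_1(\Pi)$, and let $\alpha$ be its probability. This event is independent of $\mathsf{Trap}$.

Outside $\mathsf{Stay}$, the attacker forces a loss of $\lambda$. On $\mathsf{Stay}\cap\mathsf{Trap}\cap\neg\mathsf{Safe}$, it forces a wrong password and a loss of at least $1/2$. The latter event has probability at least $\lambda(\alpha-1/8)$. The average gap is therefore at least
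$$\lambda(1-\alpha)+\frac\lambda2\Big(\alpha-\frac18\Big)\ge\frac{7\lambda}{16}.$$

This proves (ii). For large $M$, some MDP has $\varepsilon$-accurate subpolicies and
$$G_1\ge\frac\lambda3\ge\min\Big\{\frac1{48},\ \frac{H\sqrt\varepsilon}{324\,m}\Big\}.\qquad∎$$
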